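\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pick}{\textnormal{\textsc{Pick}}}
\newcommand{\Assign}{\textnormal{\textsc{Assign}}}
\newcommand{\Pair}{\textnormal{\textsc{Pair}}}
\newcommand{\House}{\textnormal{\textsc{House}}}
\newcommand{\Alg}[1]{\textnormal{\textsc{Alg#1}}}

\title{Roommate Matching With Random Arrivals and No Rejections:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online roommate matching, $2m$ persons arrive in uniformly random order and
each must be placed at once in one of $m$ double rooms. Utilities for rooms and
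roommates are non-negative and additive. \citet{goyal} states that a competitive
ratio of $7.96$ is achievable. We give a short, self-contained proof of the ratio
$7.75$, for every $m$, using a different randomized polynomial-time algorithm.
The proof rests on one rule, which keeps the set of available partners uniformly
distributed. For random arrivals, non-negative weights and no rejections, this
rule gives ratio $4$ on complete bipartite graphs whose total offline capacity
equals the number of arrivals, improving Goyal's $5.46$ and $4.62$. It gives ratio
$6$ on complete graphs of even order. The last bound suffices for roommates but is
weaker than the $3.34$ stated by Goyal, which we do not recover. We show that the
algorithms for which $3.34$ and $7.96$ were stated have asymptotic ratios at least
$3.4$ and $8.09$, respectively.
\end{abstract}

\section{Introduction}

A housing office that serves students as they arrive cannot turn anyone away,
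and cannot move a student who has already been placed. Secretary matching
models such decisions: an adversary fixes the weights of a graph, and its
vertices are then presented in uniformly random order. The usual algorithms
reject an initial sample and every later vertex whose preferred partner is
taken. When rejection is forbidden, these vertices must be put somewhere, and
they use up partners that later vertices need.

\citet{goyal} treats three problems under this constraint: \emph{capacitated
bipartite matching}, \emph{general matching}, and \emph{roommate matching}. His
final theorem, the ratio $7.96$ for roommates, combines his bounds for the first
two. Most of the work goes into bounding the probability that a preferred
partner has survived both the deliberate and the forced matches. This takes
successively refined estimates in the bipartite case. In the general case it
takes a recursion of \citet{ezra} and a concentration inequality for dependent
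random variables.

We design the algorithms so that there is no such probability to estimate. The
arriving vertex chooses among the available partners only, and does so in such a
way that each of them is equally likely to be taken. The available set then stays
exactly uniform. Each step earns an explicit fraction of the optimum, and the sum
of these fractions is bounded below by the area of a triangle.

\subsection{Related Work}

With rejections allowed, \citet{korula} gave a constant ratio for bipartite
secretary matching, and \citet{kesselheim} obtained the optimal ratio $e$. From
the latter we take the idea of solving an offline problem on the arrivals so far
and regarding the newest one as a random member of that set. \citet{ezra}
obtained the optimal ratio $12/5$ for general graphs.

The roommate market is due to \citet{chan}. \citet{huzhang} introduced its online
version and proved the ratio $24.72$. As they do, we let the first half of the
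persons open the rooms and the second half join them. Randomizing between an
algorithm for rooms and an algorithm for roommates follows \citet{goyal}.

Keeping the free resources uniformly distributed is a known technique for i.i.d.\
arrivals from a known distribution. It underlies the \textsc{Dispatch} algorithm
of \citet{chang} and the \textsc{Fair-Bias} algorithm of \citet{gupta}; see also
\citet{chen}. \textsc{Fair-Bias} is the closest ancestor of our rule: it couples
the arrival distribution with the uniform distribution on the free servers.
\citet{harada} handles unknown i.i.d.\ arrivals in metric matching by first
applying a transport plan from the empirical distribution. \citet{singla} keeps
a state uniformly distributed, by different means, in the matroid secretary
problem. Our adaptation couples past arrivals directly with available partners,
and applies also when those partners are themselves online vertices.

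\subsection{Our Contributions}

In the models of Section~\ref{sec:model}, we prove the following.
\begin{enumerate}
\item Capacitated bipartite matching has a $4$-competitive algorithm for all
capacities that sum to the number of arrivals (Theorem~\ref{thm:bm}).
\citet{goyal} states $5.46$ for capacity $1$ and $4.62$ for capacity $2$.
\item General matching has a $6$-competitive algorithm (Theorem~\ref{thm:gm}).
\item Roommate matching has a $7.75$-competitive algorithm
(Theorem~\ref{thm:rm}). This is the main theorem, and it implies that the ratio
$7.96$ is achievable.
\end{enumerate}
The guarantees are in expectation and hold for every instance size. Each
algorithm computes at most one maximum-weight bipartite matching per arrival.
The three proofs use no outside results.

The second item falls short of the ratio $3.34$ in Theorem~3 of \citet{goyal}.
That theorem is incorrect for the algorithm it names, and so is the roommate
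theorem derived from it (Appendix~\ref{app}). A change of algorithm was therefore
necessary to prove the ratio $7.96$. We do not settle whether some other
algorithm attains $3.34$ for general matching.

\section{Model and Preliminaries}\label{sec:model}

The number $n$ of online vertices is known. All weights are non-negative and are
fixed before the uniformly random arrival order is drawn. An arrival reveals the
weights of its edges to all offline vertices and all earlier arrivals. Decisions
are final. We write $\OPT$ for the best offline value, and call an algorithm
$c$-competitive if its expected value is at least $\OPT/c$ on every instance.
For disjoint vertex sets $X$ and $Y$, let $W(X,Y)$ be the largest weight of a
matching between them.

\subsection{No-Rejection Capacitated Bipartite Matching}
The graph is complete bipartite, with offline side $L$ and online side $R$, where
$|R|=n$. The offline vertices have integer capacities that sum to $n$. Every
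arrival must be matched immediately to an offline vertex with spare capacity.
Replacing each offline vertex by one copy per unit of capacity, we may assume
that $|L|=n$ and that all capacities are $1$.

\subsection{No-Rejection General Matching}
The graph is complete on a set $V$ of $n=2m$ vertices, all online. An arrival
either is matched to a waiting vertex or becomes a waiting vertex. Two waiting
vertices cannot be matched to each other, and the final matching must be perfect.

\subsection{No-Rejection Roommate Matching}
There are $m$ rooms with two beds each, and $n=2m$ persons arrive online. Each
person has a \emph{room valuation} for every room, and each pair of persons has a
\emph{mutual utility}. Every person must be given a free bed on arrival. The
welfare is the sum of the persons' valuations for their rooms and the mutual
utilities of the $m$ pairs that share a room.

\section{Online Capacitated Bipartite Matching}\label{sec:bm}

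We first give the rule by which all our algorithms choose partners, and then
apply it to the bipartite problem.

\subsection{Choosing a Partner}

Let $X$ and $Y$ be disjoint sets of sizes $a,b\ge1$, and let $N$ be a matching
between them of weight $W(X,Y)$. Since all edges are present and non-negative, we
can take $N$ to have $\min(a,b)$ edges. Ties are broken by a fixed rule, so that
$N$ depends only on the two sets and not on the arrival order. For $v\in X$,
define the random vertex $\Pick(v,X,Y)\in Y$ as follows, using fresh randomness
in every call.
\begin{itemize}
\item If $a\ge b$, return the partner of $v$ in $N$ if there is one. Otherwise
return a uniformly random vertex of $Y$.
\item If $a<b$, return the partner of $v$ in $N$ with probability $a/b$.
Otherwise return a uniformly random vertex among those of $Y$ not covered by $N$.
\end{itemize}

\begin{lemma}\label{lem:pick}
Fix $X$ and $Y$, let $v$ be uniform in $X$, and let $y=\Pick(v,X,Y)$. Then $y$ is
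uniform in $Y$, and $\E[w(v,y)]\ge W(X,Y)/\max(a,b)$.
\end{lemma}

\begin{proof}
If $a\ge b$, then $N$ covers $Y$, so each vertex of $Y$ is returned with
probability $\frac1a+\frac{a-b}{a}\cdot\frac1b=\frac1b$. If $a<b$, each covered
vertex of $Y$ is returned with probability $\frac1a\cdot\frac ab=\frac1b$, and
each other vertex with probability $(1-\frac ab)\frac1{b-a}=\frac1b$. In both
cases each edge of $N$ equals $(v,y)$ with probability $1/\max(a,b)$.
\end{proof}

\subsection{Arbitrary Capacities}

\Assign{} applies the rule to all arrivals so far, including those already
matched, and to the offline vertices that are still free. It has no exploration
phase.

\begin{algorithm}[ht]
\caption{\Assign{} for bipartite matching}
\begin{algorithmic}[1]
\STATE $X\leftarrow\emptyset$, \ $Y\leftarrow L$
\FOR{each arrival $v$}
\STATE $X\leftarrow X\cup\{v\}$
\STATE Match $v$ to $y\leftarrow\Pick(v,X,Y)$
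\STATE $Y\leftarrow Y\setminus\{y\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bm}
At the $t$-th call of \Pick{} in \Assign{}, the triple $(v,X,Y)$ is uniform among
all triples with $v\in X\subseteq R$, $Y\subseteq L$, $|X|=t$ and $|Y|=n-t+1$.
\end{lemma}

\begin{proof}
This is clear for $t=1$. Suppose it holds for some $t<n$. Given $(X,Y)$, the
vertex $v$ is uniform in $X$, so $y$ is uniform in $Y$ by Lemma~\ref{lem:pick}.
Thus all triples $(y,X,Y)$ with $y\in Y$ are equally likely. Each pair of sets of
sizes $t$ and $n-t$ arises as $(X,Y\setminus\{y\})$ from exactly $t$ of these
triples, so the pair at the end of the step is uniform. Given the whole past, the
next arrival is uniform in $R\setminus X$. Adding it to $X$ gives the claim for
$t+1$.
\end{proof}

\begin{theorem}\label{thm:bm}
For every $n\ge1$ and all capacities that sum to $n$, \Assign{} is
$4$-competitive for no-rejection capacitated bipartite matching.
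\end{theorem}

\begin{proof}
Consider the $t$-th call, where $a=t$ and $b=n-t+1$. By Lemma~\ref{lem:bm}, each
edge of an optimal matching joins $X$ to $Y$ with probability $ab/n^2$. Hence
$\E[W(X,Y)]\ge ab\cdot\OPT/n^2$. By Lemma~\ref{lem:pick}, applied conditionally
on $(X,Y)$, the step earns at least $\min(a,b)\,\OPT/n^2$ in expectation. Finally,
\[
\sum_{t=1}^n\min(t,\,n-t+1)\ \ge\ \int_0^n\min(z,\,n-z)\,dz\ =\ \frac{n^2}{4}.
\qedhere
\]
\end{proof}

\section{Online General Matching}\label{sec:gm}

\Pair{} lets the first $m$ vertices wait and matches each later arrival to one of
them, so its output is a perfect matching. The set $Y$ holds the waiting vertices
and $X$ holds all other arrivals. The only difference from \Assign{} is that a
chosen partner moves into $X$.

\begin{algorithm}[ht]
\caption{\Pair{} for general matching}
\begin{algorithmic}[1]
\STATE Let the first $m$ arrivals wait; call this set $Y$, and let
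$X\leftarrow\emptyset$
\FOR{each later arrival $v$}
\STATE $X\leftarrow X\cup\{v\}$
\STATE Match $v$ to $y\leftarrow\Pick(v,X,Y)$
\STATE $X\leftarrow X\cup\{y\}$, \ $Y\leftarrow Y\setminus\{y\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gm}
At the $t$-th call of \Pick{} in \Pair{}, the triple $(v,X,Y)$ is uniform among
all triples in which $X,Y\subseteq V$ are disjoint, $v\in X$, $|X|=2t-1$ and
$|Y|=m-t+1$.
\end{lemma}

\begin{proof}
The case $t=1$ is immediate from the random order. If the claim holds for some
$t<m$, then Lemma~\ref{lem:pick} again makes all triples $(y,X,Y)$ with $y\in Y$
equally likely. Each pair of disjoint sets of sizes $2t$ and $m-t$ arises as
$(X\cup\{y\},Y\setminus\{y\})$ from exactly $2t$ of these triples, so the pair at
the end of the step is uniform. Given the whole past, the next arrival is uniform
outside $X\cup Y$. Adding it to $X$ gives the claim for $t+1$.
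\end{proof}

\begin{theorem}\label{thm:gm}
For every even $n\ge2$, \Pair{} is $6$-competitive for no-rejection general
matching.
\end{theorem}

\begin{proof}
Consider the $t$-th call, where $a=2t-1$ and $b=m-t+1$. By Lemma~\ref{lem:gm},
each edge of an optimal matching joins $X$ to $Y$ with probability
$\frac{2ab}{n(n-1)}\ge\frac{ab}{2m^2}$. By Lemma~\ref{lem:pick}, the step earns
at least $\min(a,b)\,\OPT/(2m^2)$ in expectation. Since
$2t-1=\int_{t-1}^t2z\,dz$ and $m-t+1\ge\int_{t-1}^t(m-z)\,dz$,
\[
\sum_{t=1}^m\min(2t-1,\,m-t+1)\ \ge\ \int_0^m\min(2z,\,m-z)\,dz\ =\ \frac{m^2}{3}.
\qedhere
\]
\end{proof}

\section{Online Roommate Matching}\label{sec:rm}

The $m$ persons who wait in \Pair{} need $m$ distinct rooms, and \Pair{} does not
care which. We hand out these rooms with \Assign{}, and so collect room
valuations and mutual utilities in the same run. \House{} mixes this procedure
with one that looks only at room valuations.

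\begin{algorithm}[ht]
\caption{\House{} for roommate matching}
\begin{algorithmic}[1]
\STATE Choose mode I with probability $7/31$ and mode II with probability $24/31$
\IF{mode I}
\STATE Run \Assign{} on the $n$ persons and the $n$ beds, using room valuations
\ELSE
\STATE Run \Assign{} on the first $m$ persons and the $m$ rooms, one person per
room, using room valuations
\STATE Run \Pair{} on all persons, using mutual utilities, and put each of the
last $m$ persons in the room of her partner
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rm}
For every $m\ge1$, \House{} is $7.75$-competitive for no-rejection roommate
matching.
\end{theorem}

\begin{proof}
Both modes are online and put exactly two persons in each room. Fix an optimal
allocation and write $\OPT=P+Q$, where $P$ is its total room valuation and $Q$ is
its total mutual utility. By Theorem~\ref{thm:bm}, mode I earns at least $P/4$ in
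expectation.

In mode II, \Pair{} ignores the rooms, so by Theorem~\ref{thm:gm} the expected
mutual utility is at least $Q/6$. To bound the room valuations, let $S$ be the
set of the first $m$ arrivals. In each room of the optimal allocation, keep the
occupant who arrives first, provided she is in $S$. The kept persons form a
matching between $S$ and the rooms. The two occupants of a room are
interchangeable under the random order, so each is kept with probability
\[
\frac12\Bigl(1-\frac{m(m-1)}{2m(2m-1)}\Bigr)\ \ge\ \frac38 .
\]
The best matching between $S$ and the rooms therefore has expected weight at
least $3P/8$. Given $S$, its members arrive in uniformly random order, so by
Theorem~\ref{thm:bm} they collect at least $3P/32$ in expectation.

All remaining terms of the welfare are non-negative, so its expectation is at
least
\[
\frac7{31}\cdot\frac P4+\frac{24}{31}\Bigl(\frac{3P}{32}+\frac Q6\Bigr)
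\ =\ \frac4{31}(P+Q)\ =\ \frac{\OPT}{7.75}. \qedhere
\]
\end{proof}

\section{Conclusion}

Choosing partners so that the available set stays uniform reduces the analysis of
no-rejection secretary matching to one probability per step, namely that an
optimal edge joins two random sets of known sizes. For non-negative weights and
random arrivals, this gives the ratios $4$, $6$ and $7.75$ for the three problems
of Section~\ref{sec:model}. We have not determined the optimal ratio for any of
them. It would be of particular interest to know whether general matching admits
a ratio below $17/5$, the barrier met in the appendix.

\appendix
\section{Hard Instances for the Earlier Algorithms}\label{app}

This appendix explains why we do not prove Theorems~3 and~4 of \citet{goyal} for
the algorithms named in them. Nothing above depends on it.

The algorithm of \citet{ezra} lets the first $k$ vertices wait. At each later
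step it computes the maximum-weight perfect matching on the arrivals so far,
omitting a random earlier vertex if their number is odd. The new vertex is
matched to its partner if that partner is waiting, and otherwise waits. Their
Lemma~3.2 says that if these optimal matchings are unique and $t\ge k\ge3$, then
given the set of the first $t$ arrivals, each of them is matched by the end of
step $t$ with probability
\[
\frac23\Bigl(1-\frac{k(k-1)(k-2)}{t(t-1)(t-2)}\Bigr).
\]
The expected number of vertices waiting after step $t$ is thus at most
$t/3+2k^3/(3t^2)$.

Goyal's \Alg3 is this algorithm with $k=\lfloor6n/17\rfloor$ and one change. Once
the waiting vertices are as many as the unprocessed ones, an arrival that would
have waited is forced to match a random waiting vertex. His roommate algorithm
\Alg4 runs \Alg3 on the mutual utilities with probability $0.42$, and otherwise
ignores them.

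\begin{proposition}
As $n\to\infty$ through even values, there are instances on which \Alg3 earns at
most $(5/17+o(1))\,\OPT$ in expectation, and instances on which \Alg4 earns at
most $(21/170+o(1))\,\OPT$. Their asymptotic ratios are therefore at least
$17/5>3.34$ and $170/21>8.09$.
\end{proposition}

\begin{proof}
Give the edges positive background weights, with distinct subset sums and total
at most $1/n$. Let $A_t$ be the waiting set after step $t$ when \Alg3 runs on
these weights. We claim that for $t\ge k$,
\begin{equation}\label{eq:wait}
\E|A_t|\ \le\ \min\Bigl(\frac t3+\frac{2k^3}{3t^2},\ n-t\Bigr).
\end{equation}
The second bound holds because each waiting vertex needs a later partner. For the
first, run \Alg3 and the algorithm of \citet{ezra} on the same order with the
same random choices. They agree until the first forced match. From that step on,
\Alg3 loses one waiting vertex per step, and the other algorithm loses at most
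one. This proves \eqref{eq:wait}.

Now add $1$ to the weight of an independent, uniformly random edge $e$, so that
$\OPT\ge1$. The run is unchanged until the second endpoint of $e$ arrives. Hence
$e$ can be selected only if, for some $t\ge k$, it joins arrival $t+1$ to a
vertex of $A_t$. Since $e$ is independent of the background run, this has
probability at most $\sum_{t=k}^{n-1}\E|A_t|/\binom n2$. With $\kappa=6/17$,
\eqref{eq:wait} bounds this sum by
\[
2\int_\kappa^{2\kappa}\Bigl(\frac z3+\frac{2\kappa^3}{3z^2}\Bigr)dz
+2\int_{2\kappa}^1(1-z)\,dz+o(1)
=\frac53\kappa^2+(1-2\kappa)^2+o(1)=\frac5{17}+o(1).
\]
The background weights contribute at most $1/n$, and some fixed edge $e$ does no
better than the average. This proves the claim for \Alg3.

For \Alg4, use these weights as mutual utilities and set all room valuations to
$0$. The branch that ignores mutual utilities puts the endpoints of the random
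edge $e$ in one room with probability $1/(n-1)$. The expected welfare is thus at
most $0.42\cdot5/17+o(1)=21/170+o(1)$, and again some fixed $e$ does no better.
\end{proof}

The discrepancy can be traced to Lemma~8 of \citet{goyal}, which treats the
deliberate and the forced matches as independent. When the forced phase starts
near step $12n/17$, the lemma asserts that the preferred partner at step $zn$ of
that phase is available with probability at least $\frac{17}{15}(1-z)-o(1)$. For
$15/17<z<1$ this exceeds $(1-z)/z+o(1)$, the largest fraction of earlier vertices
that can still be waiting.

\end{document}
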